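# Anchoring without Naivety: Friedkin–Johnsen Opinions as a Limit of Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents with Gaussian signals and a diffuse prior repeatedly report their posterior means on a fixed connected undirected network. Reports carry Gaussian errors, independent across listeners and links, with an idiosyncratic part and a persistent part of variance $\varpi$. As the date $t$ grows with $\varpi t$ bounded, we show that opinions are, to leading order, the long-run opinions of a Friedkin–Johnsen rule. Its weights solve an effective-resistance problem. They are also the limit of all pure equilibria of the Banerjee–Compte rule-choice game when agents choose whom to listen to. Within this range of dates learning stalls, at a fraction of the game's excess loss that is the same on every network.

## 1 Introduction

People can talk to one another for years and still disagree about facts. The partisan gap in beliefs about Covid-19, which motivates Banerjee and Compte (2023, henceforth BC), is one example. A standard description of such behavior is the rule of Friedkin and Johnsen (1990, henceforth FJ), under which a person averages what she hears but keeps returning to her initial opinion. The rule looks like a mistake, since the initial opinion has already been counted.

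BC give a reason to use it. When opinions are transmitted with errors, pure averaging lets the errors echo without bound, and anchoring dampens the echo. If agents choose among FJ rules, persistent errors of small variance $\varpi$ produce anchors and excess losses of the much larger order $\varpi^{1/3}$.

This explanation confines agents to a narrow class of stationary rules, with given weights on neighbors. An agent who remembered everything and understood the network could try to recognize her own echo and estimate her own biases. Would anchoring and amplified disagreement survive?

We show that they do, in the Gaussian model on any fixed connected undirected network, with independent errors and over horizons of order at most $1/\varpi$.

Result 1 concerns BC's game when agents also choose their weights on neighbors. As $\varpi\to0$, all pure equilibria approach one rule. Its weights come from the conductances that minimize the network's average effective resistance under a quadratic budget.

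Result 2, our main result, removes the restriction on rules. Bayesian opinions at date $t$ are asymptotically the long-run opinions of this same FJ rule, at an explicit effective error variance $\varpi_t$. The approximation captures each agent's estimation error at every date. On average over dates it also captures the much smaller disagreements that the initial signals generate.

Result 3 gives the value of full rationality. As $\varpi t$ becomes large, the Bayesian excess loss levels off at a fraction $h_\infty$ of the equilibrium excess loss of FJ agents. This fraction is about $0.85$, and depends neither on the network nor on the precision of signals. Here $\varpi$ tends to zero first; we do not determine the limit $t\to\infty$ at fixed $\varpi>0$.

### 1.1 Related Literature

Without errors, Gaussian Bayesians reach the efficient consensus in finitely many rounds (DeMarzo, Vayanos and Zwiebel 2003; Mossel, Olsman and Tamuz 2016). Vives (1993) found that mean squared errors decay like $t^{-1/3}$ when a continuum of agents observes a noisy public statistic. Our case $\varpi=0$ has his exponent. Krishnamurthy and Rojas (2024) and Da Col and Rojas (2026) obtain slow rates in hierarchies with a publicly broadcast belief.

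Our agents share no public belief, so each must forecast the forecasts of others, as in Townsend (1983). Huang, Strack and Tamuz (2024) face this obstacle in a different network model and bound the speed of learning. We characterize the opinions themselves and allow persistent errors.

FJ has been derived from a taste for conformity (Bindel, Kleinberg and Oren 2015) and from updating with forgetting (Akbar et al. 2026). Dasaratha, Golub and Hak (2023) derive DeGroot-like rules for Bayesians with bounded memory who track a changing state. Our agents have perfect recall and care only about a fixed state. Ghosh, Boyd and Saberi (2008) study the minimization of effective resistance under a linear budget. Our potential argument is inspired by Monderer and Shapley's (1996) analysis of fictitious play.

## 2 Basic Model

### 2.1 Transmission and errors

There are $n\ge2$ agents on a connected undirected network, and $N_i$ is the set of neighbors of $i$. Agent $i$ has a *seed* $x_i=\theta+\delta_i$, where $\theta$ is the state. At each date $t=0,1,\dots$ she holds an opinion $y_i^t$ and hears from each $j\in N_i$
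$$z_{ij}^t=y_j^t+\varepsilon_{ij}^t,\qquad \varepsilon_{ij}^t=\xi_{ij}+\nu_{ij}^t .$$
The variables $\delta_i,\xi_{ij},\nu_{ij}^t$ are independent, centered and normal, with variances $\sigma_i^2>0$, $\varpi\ge0$ and $\omega>0$. The errors are BC's persistent and idiosyncratic errors, here attached to ordered pairs of neighbors. The network, the $\sigma_i$ and $\omega$ are fixed throughout.

### 2.2 Opinions and losses

The model is common knowledge and the prior on $\theta$ is diffuse. The *Bayesian opinion* $y_i^t$ is the posterior mean of $\theta$ given $x_i$ and all $z_{ij}^s$ with $s<t$. By induction, it is the combination of these observations, with weights summing to one, that has least mean squared error.

Let $v^*=(\sum_i\sigma_i^{-2})^{-1}$, $\pi_i=v^*/\sigma_i^2$ and $y^*=\sum_i\pi_ix_i$. For any such combination $y$,
$$E(y-\theta)^2=v^*+E(y-y^*)^2 .$$
We call the last term the *excess loss*, and write $\Delta_i(t)=E(y_i^t-y^*)^2$.

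### 2.3 The rule-choice game

An FJ agent chooses an anchor $m_i\in[0,1]$ and probability weights $(A_{ij})_{j\in N_i}$. Long-run opinions solve
$$y_i=m_ix_i+(1-m_i)\sum_{j\in N_i}A_{ij}(y_j+\xi_{ij}).\tag{FJ}$$
Idiosyncratic errors are omitted, since slow adjustment removes them (BC, Result 6). Each agent minimizes her loss. When $\varpi>0$, the opinions in a strongly connected group that neither anchors nor listens to outsiders diverge, and its members have infinite loss. If there is no such group, (FJ) has a unique solution. BC hold $A$ fixed; here it is chosen.

## 3 Resistance and effective errors

Following BC, we call the substantive statements Results and the technical ones Propositions. Proofs are in the Appendix.

### 3.1 The resistance rule

Give each link $\ell$ a conductance $c_\ell\ge0$, and let $\mathrm{Res}_c(i,j)$ be the effective resistance between $i$ and $j$. Define
$$R(c)=v^*\sum_{i<j}\pi_i\pi_j\,\mathrm{Res}_c(i,j),\qquad R=\min\Big\{R(c):\sum_\ell c_\ell^2=1\Big\}.$$

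**Proposition 1.** *The minimizer $c^*$ is unique and strictly positive. Let $u$, linear in the $x_i-y^*$, solve*
$$\sum_{j\in N_i}c^*_{ij}(u_i-u_j)=\pi_i(x_i-y^*)/R.\tag{1}$$
*Then $\mathrm{var}(u_i-u_j)>0$ for all $i\ne j$, and it equals $c^*_{ij}/R$ for neighbors.*

Put $c_i^*=\sum_jc^*_{ij}$ and consider, for $a>0$, the rule
$$A_{ij}=\frac{c^*_{ij}}{c^*_i},\qquad \frac{m_i}{1-m_i}=\frac{a\,\pi_i}{R\,c_i^*}.\tag{2}$$

**Proposition 2.** *Under (2), the solution of (FJ) satisfies*
$$\sum_i\pi_iy_i=y^*+\frac Ra\sum_i\sum_{j\in N_i}c^*_{ij}\xi_{ij}$$
*and, in $L^2$ for small $a$, $\;y_i-y_j=a(u_i-u_j)+O(a^2+\sqrt\varpi)$.*

The cumulated error thus has variance $2R^2\varpi/a^2$. This equals $a$ when $a$ is
$$\Delta^*(\varpi)=(2R^2\varpi)^{1/3}.$$
We call (2) with $a=\Delta^*(\varpi)$ the *resistance rule for $\varpi$*.

### 3.2 The effective error variance

**Proposition 3.** *There is a unique positive continuous function $h$, of exact order $s^{-1/3}$ near zero, such that*
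$$\frac1{h(s)}=\int_0^sh^2-\frac1{1+s}\Big(\int_0^sh\Big)^2\qquad(s>0).\tag{3}$$
*Uniqueness also holds on every interval $(0,s_1)$. The function decreases, satisfies $h(s)\sim(3s)^{-1/3}$ at zero, and has a limit $h_\infty\in(6^{-1/3},1)$ at infinity.*

Numerical integration gives $h_\infty\approx0.85$; no proof uses this value. The *effective error variance* at date $t\ge1$ is
$$\varpi_t=\varpi\,h(\varpi t/\omega)^3\quad\text{if }\varpi>0,\qquad \varpi_t=\frac{\omega}{3t}\quad\text{if }\varpi=0.$$

## 4 Choosing the rule

**Result 1.** *For every $\varpi>0$ the rule-choice game has a pure Nash equilibrium. Along any sequence of pure equilibria with $\varpi\to0$, each $m_i$ and $A_{ij}$ is asymptotic to its value under the resistance rule for $\varpi$. Every excess loss is asymptotic to $\Delta^*(\varpi)$, and $E(y_i-y_j)^2\sim\Delta^*(\varpi)^2\,\mathrm{var}(u_i-u_j)$ for $i\neq j$.*

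The intuition is that a neighbor is worth hearing to the extent that she disagrees. Attention on a link therefore becomes proportional to mean squared disagreement across it. By Proposition 1, this is the optimality condition for $c^*$.

## 5 When agents are Bayesian

### 5.1 The main result

**Result 2.** *In the model of Section 2, let $t\to\infty$, with $\varpi\ge0$ varying so that $\varpi t$ stays bounded. Write $\Delta_t^*=\Delta^*(\varpi_t)$.*

*For each date $s\ge1$ there are variables $\hat\xi^s_{ij}\sim N(0,\varpi_s)$, independent across ordered pairs, each a linear combination of the errors $\varepsilon_{ij}^r$, $r<s$, with the following property. Let $\hat y^s$ solve (FJ) with the actual seeds, the errors $\hat\xi^s$ and the resistance rule for $\varpi_s$. Then for all agents $i,j$:*

*(i) $\Delta_i(t)\sim\Delta^*_t$.*

*(ii) $E(y_i^t-\hat y_i^t)^2=o(\Delta^*_t)$.*

*(iii) Let $\chi^s=(y_i^s-y_j^s)-(\hat y_i^s-\hat y_j^s)$. On average over $t/2\le s\le t$,*
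$$E\big[E(\chi^s\mid x)^2\big]=o(\Delta_t^{*2}),\qquad E(\chi^s)^2\le\Big(\frac K{1+\varpi t}+o(1)\Big)\Delta_t^{*2},$$
*where $K$ depends only on the network, the $\sigma_i$ and $\omega$.*

Part (ii) says that Bayesians make the same cumulated error as FJ agents who face the errors $\hat\xi^t$. FJ disagreements have variance of order $\Delta_t^{*2}$, so part (iii) works on a finer scale. It says that each Bayesian leans toward her seed by the amount that (2) prescribes. The remaining fluctuations in disagreement become negligible as $\varpi t$ grows large. These statements concern opinions; we do not claim that the period-by-period updates have the FJ form.

The proof avoids computing higher-order beliefs. It studies the covariance between an opinion at one date and a transmission error at an earlier date. Bayes' rule ties this array to past disagreements. Because an agent influences others only through her reports, the array also obeys a form of Kirchhoff's law. A potential argument shows that these two facts force it to factor, asymptotically, into the loss at one date, the loss at the other, and a fixed multiple of $c^*$. Equation (3) follows.

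### 5.2 How much does rationality help?

Results 1 and 2, with Propositions 2 and 3, immediately give:

**Result 3.** *For every $\epsilon>0$ there is $s_0$ with the following property. Given $s_1>s_0$, let $\varpi>0$ be small enough and $s_0\le\varpi t/\omega\le s_1$. Then, relative to any pure equilibrium of the rule-choice game:*

- *the ratio of each Bayesian's excess loss at $t$ to her equilibrium excess loss is within $\epsilon$ of $h_\infty$;*
- *the corresponding ratio for the mean squared disagreement of any two agents, averaged over $[t/2,t]$, is within $\epsilon$ of $h_\infty^2$.*

So a conversation that is longer by any fixed factor brings almost no further agreement. The channel itself would permit much more. Agents who relayed their seeds would reach excess loss $O(\varpi)$ at these dates. Even FJ agents would have long-run excess loss $O(\varpi^{1/2})$ if they coordinated on $a=\varpi^{1/4}$ in (2). The order $\varpi^{1/3}$ comes from each agent reporting the opinion that is best for herself.

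## 6 Implications for the divergence of opinions

The formulas below give leading terms for the equilibria of Result 1. With $\varpi_t$ in place of $\varpi$, they describe Bayesians in the sense of Result 2.

**Two groups and a bridge.** Suppose that removing the link $ij$ splits the network into groups holding shares $q$ and $1-q$ of total precision. Summing (1) over one group and taking variances gives $c_{ij}^{*3}=v^*q(1-q)/R$. Hence
$$E(y_i-y_j)^2\sim\big(4\varpi^2v^*q(1-q)\big)^{1/3}.$$
The gap across the bridge is independent of the structure of either group, and is largest when the groups are equally well informed.

**Trees.** Every link is a bridge, so
$$\Delta^*(\varpi)=(2\varpi v^{*2})^{1/3}\sum_\ell\big(q_\ell(1-q_\ell)\big)^{2/3}.$$
With two agents and $\sigma_i=1$, this gives $m_i\sim(2\varpi)^{1/3}$, as in BC.

**Star and complete networks.** With $\sigma_i=1$, the excess loss is $(2\varpi)^{1/3}(n-1)^{5/3}/n^2$ on the star and $\varpi^{1/3}(n-1)/n^{5/3}$ on the complete network.

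## 7 Concluding remarks

In the range we study, anchoring and the amplification of small errors do not require bounded rationality. Rationality also determines the FJ weights, which are usually free parameters.

Two questions remain. At dates far beyond $1/\varpi$ our upper bound on losses still holds, because Bayesian losses never increase, but we have not excluded that learning resumes. And our proof uses the symmetry of links and of error variances, so it does not cover directed networks.

## Appendix A: Propositions 1–3 and Result 1

**Notation.** We write $(\cdot,\cdot)$ for covariance and $\|\cdot\|$ for the $L^2$ norm. Let $X_i=x_i-y^*$, $J_i=\pi_iX_i$, and let $\mathcal X$ be their span.

A *profile* $V$ assigns a centered random variable to each agent, and $D_\ell V$ is its difference across link $\ell$, with a fixed orientation. Put $\langle J,V\rangle=\sum_i(J_i,V_i)$. Since $\sum_iJ_i=0$, this depends only on the differences of $V$, and $\langle J,V\rangle^2=O(\sum_\ell\|D_\ell V\|^2)$.

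The covariance matrix of $J$ is $v^*(\mathrm{diag}\,\pi-\pi\pi^\top)$, of rank $n-1$. So $R(c)=\langle J,\mathcal L_c^+J\rangle$ when $c$ has connected support, where $\mathcal L_c^+$ is the pseudoinverse of the Laplacian. Otherwise $R(c)=\infty$.

An *arc* is an ordered pair of neighbors. A vector on links is read as a symmetric vector on arcs. Dot products and norms $|\cdot|$ of such vectors sum over arcs.

**Proof of Proposition 1.** Minimize $\sum_\ell\|D_\ell V\|^4$ over profiles in $\mathcal X$ with $\langle J,V\rangle=1$. Let $u$ be a minimizer, $F$ the minimum and $C_\ell=\frac12\|D_\ell u\|^2$. The first-order condition is $\mathcal L_Cu=\frac F2J$. So the differences of $u$ span $n-1$ dimensions, and none of them vanishes.

For feasible $c$ with connected support, Cauchy–Schwarz gives
$$1=\langle J,u\rangle^2\le R(c)\sum_\ell c_\ell\|D_\ell u\|^2\le R(c)\sqrt F .$$
Equality holds throughout exactly when $c\propto C$. Thus $R=F^{-1/2}$, $c^*=2RC$, and $u$ solves (1). ∎

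We keep $C$ and $u$, and define $\kappa=|C|^2=1/(2R^2)$ and $\mathcal E(V,V')=\sum_\ell C_\ell(D_\ell V,D_\ell V')$, with $\mathcal E(V)=\mathcal E(V,V)$. For every profile $V$,
$$\mathcal E(u,V)=\kappa\langle J,V\rangle.\tag{4}$$

**Proof of Proposition 2.** With $e_i=y_i-y^*$, (FJ) reads
$$\sum_jc^*_{ij}(e_i-e_j-\xi_{ij})=\frac aR(J_i-\pi_ie_i).$$
Summing over $i$ gives the first claim, and hence $\|e_i\|=O(\sqrt\varpi/a+\max_\ell\|D_\ell e\|)$. Subtracting $a$ times (1) gives $\|D_\ell(e-au)\|=O(\sqrt\varpi+a\max_{\ell'}\|D_{\ell'}e\|)$. The second claim follows. ∎

**Proof of Proposition 3.** Put $I=1/h$, $M=\int_0^sh$ and $w=(1+s)h-M$. Equation (3) says that $I'=w^2/(1+s)^2$ and $I(0+)=0$. Near zero, take $I$ as the variable:
$$\frac{ds}{dI}=I^2\phi,\qquad\frac{dM}{dI}=I\phi,\qquad\phi=\Big(1-\frac{IM}{1+s}\Big)^{-2}.$$
This smooth system has a unique solution from the origin, and $s\sim I^3/3$. The system for $(I,M)$ continues it uniquely to all $s$, since $h$ is nonincreasing and $I'$ is bounded away from the origin.

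We have $w'=-h^2w^2/(1+s)$, so $w$ is positive and decreasing. Hence $I$ is bounded and $h_\infty>0$. Also $\bar h=M/(1+s)=h-w/(1+s)$ increases strictly to $h_\infty$.

From $I'\le h^2$ we get $h\ge(3s)^{-1/3}$, so $h_\infty>\bar h(2)\ge6^{-1/3}$. Finally, (3) can be written $1/h(s)=\bar h(s)^2+\int_0^s(h-\bar h(s))^2$. Fatou's lemma gives $1/h_\infty>h_\infty^2$. ∎

The proof also shows that
$$\psi(s):=1-\bar h(s)/h(s)\in(0,1],\qquad\psi(0+)=1,\qquad\psi(s)=O(1/(1+s)).\tag{5}$$

**Proof of Result 1.** Let $W_{ij}=(1-m_i)A_{ij}$. Each agent can secure loss $\sigma_i^2$, so $\Gamma=(I-W)^{-1}$ exists in any equilibrium. Put
$$e_i=y_i-y^*,\qquad\Delta_i=\|e_i\|^2,\qquad\Delta=\sum_i\pi_i\Delta_i,\qquad f_{ij}=\Gamma_{ii}W_{ij}.$$
The weight of $y_k$ on $x_i$ is $\Gamma_{ki}m_i\le1$. The weight of $y_i$ on $\xi_{ij}$ is $f_{ij}$, so $\varpi f_{ij}^2\le\Delta_i$.

*Step 1: existence.* First require $m_i\ge\epsilon$ for all $i$. Given the others' rules, $e_j=g_je_i+e_j'$, where $g_j\in[0,1]$ and $e'_j$ do not depend on $i$'s rule. So
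$$e_i=\frac{m_iX_i+\sum_jW_{ij}(e_j'+\xi_{ij})}{1-\sum_jW_{ij}g_j},$$
whose norm is quasiconvex in $(W_{ij})_j$. Kakutani's theorem gives an equilibrium of the restricted game.

In it, losses are at most $\sigma_i^2$, so $0\le\Gamma_{ki}\le\Gamma_{ii}\le1+\sum_jf_{ij}$ is bounded uniformly in $\epsilon$. At any limit point as $\epsilon\to0$, $I-W$ is therefore invertible. By continuity, no deviation that keeps it invertible is profitable. Any other deviation gives the deviator infinite loss.

*Step 2: orders of magnitude.* In equilibrium, shifting $i$'s weights toward a source $\mathsf s\in\{X_i\}\cup\{e_j+\xi_{ij}\}_{j\in N_i}$ changes $e_i$ at rate $\Gamma_{ii}(\mathsf s-e_i)$. So $(e_i,\mathsf s-e_i)\ge0$, with equality for the sources she uses. Thus $(e_i,X_i)\ge\Delta_i$, with equality if $m_i>0$, and
$$\varpi f_{ij}=\max\{0,\tfrac12(\|e_i-e_j\|^2+\Delta_i-\Delta_j)\}.\tag{6}$$
With $d=\sum_\ell\|D_\ell e\|^2$, we get $\Delta\le\langle J,e\rangle=O(\sqrt d)$ and $d=O(\sqrt{\varpi\Delta})$. Hence $\Delta=O(\varpi^{1/3})$, $f=O(\varpi^{-1/3})$, and both $d$ and $\Delta_i-\Delta_j$ are $O(\varpi^{2/3})$.

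In particular $\Gamma_{ki}m_i\to\pi_i$. So $m_i>0$, $\Delta=\langle J,e\rangle$ and $\Gamma_{ki}/\Gamma_{ii}\to1$.

*Step 3: the limit.* Write $\xi$ as $\sqrt\varpi$ times a fixed normal vector, and pass to a subsequence along which
$$\varpi^{1/3}f\to F,\qquad\varpi^{-1/3}(e_i-e_1)\to U_i,\qquad\varpi^{-2/3}(\Delta_i-\Delta_1)\to\varphi_i.$$
The first row of $\Gamma(I-W)=I$ gives $\sum_j(\Gamma_{1i}W_{ij}-\Gamma_{1j}W_{ji})=O(1)$, so $\sum_j(F_{ij}-F_{ji})=0$. By (6), $F_{ij}-F_{ji}$ has the sign of $\varphi_i-\varphi_j$. Considering the agents who maximize $\varphi$ shows that $\varphi$ is constant. Hence $F_{ij}=\frac12\|U_i-U_j\|^2$.

Multiplying (FJ) by $\Gamma_{ii}$ and taking limits gives $\sum_jF_{ij}(U_i-U_j)=J_i$. So $U$ is a critical point of $\frac18\sum_\ell\|D_\ell V\|^4-\langle J,V\rangle$, which is strictly convex in the differences of $V$. By (4), $U$ has the same differences as $\kappa^{-1/3}u$.

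It follows that $\Delta\sim(\varpi/\kappa)^{1/3}=\Delta^*(\varpi)$ and $f_{ij}\sim Rc^*_{ij}/\Delta$. To conclude, use $A_{ij}=f_{ij}/\sum_kf_{ik}$ and $m_i/(1-m_i)=\Gamma_{ii}m_i/\sum_kf_{ik}$. ∎

## Appendix B: Proof of Result 2

**Notation.** Rescale so that $\omega=1$; we may assume $\varpi\le1$. Fix $\Lambda$. All estimates concern dates $t\ge1$ with $\varpi t\le\Lambda$, and their constants depend only on the network, the $\sigma_i$ and $\Lambda$. Let
$$e_i^t=y_i^t-y^*,\quad\Delta(t)=\sum_i\pi_i\Delta_i(t),\quad b(t)=\Delta(t)-\Delta(t+1),\quad d(t)=\sum_\ell\|D_\ell e^t\|^2 .$$
For sequences $f,g$ indexed by dates, put $|f|_t^2=\sum_{s<t}|f(s)|^2$ and
$$\bar f_t=\frac{\varpi}{1+\varpi t}\sum_{s<t}f(s),\qquad\tilde f(t)=f(t)-\bar f_t,\qquad[f,g]_t=\sum_{s<t}(f(s)-\bar f_t)\cdot g(s).$$
The form $[\cdot,\cdot]_t$ has matrix $\Sigma_t^{-1}$, where $\Sigma_t=I+\varpi\mathbf 1\mathbf 1^\top$ is the covariance matrix of the first $t$ errors on an arc. So the projection of a variable $V$ on these errors has variance $[f,f]_t$, where $f(s)=(V,\varepsilon^s_{ij})$. With $\alpha_t=(1+\varpi t)/(1+\varpi(t+1))\in[\frac12,1]$,
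$$\frac{|f|_t^2}{1+\varpi t}\le[f,f]_t\le|f|_t^2,\qquad[f,g]_{t+1}=[f,g]_t+\alpha_t\tilde f(t)\cdot\tilde g(t).\tag{7}$$

### Step 1: consequences of Bayes' rule

If $y$ combines $i$'s observations at date $t$ with weights summing to one, then $(e_i^t,y-y^*)=\Delta_i(t)$. In particular
$$\langle J,e^t\rangle=\Delta(t),\qquad(e_i^t,e_i^s)=\Delta_i(t)\quad(s\le t).$$
So $\Delta^2=O(d)$ and $d=O(\Delta)$. The increments $e_i^s-e_i^{s+1}$, $s<t$, are orthogonal to each other and to $e_i^t$, with variances $\Delta_i(s)-\Delta_i(s+1)$. Since $(e_i^t,X_j)=\Delta_j(t)+O(\sqrt{d(t)})$,
$$\text{the projection of }e_i^t\text{ on }\mathcal X\text{ has norm }O(\sqrt{d(t)}).\tag{8}$$

Define $k_{ij}(t,s)=(e_i^t,e_i^s-e_j^s)$ for $s\le t$, and $k_{ij}(t,s)=k_{ji}(s,t)$ for $s>t$. Write $k^t=(k(t,s))_{s<t}$. Since $e_i^t$ is orthogonal to $z_{ij}^s-y_i^s$ for $s<t$,
$$k_{ij}(t,s)=(e_i^t,\varepsilon_{ij}^s)\quad(s<t).\tag{9}$$
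For all dates, on the link $\ell=ij$,
$$k_{ij}(t,s)+k_{ji}(t,s)=(D_\ell e^t,D_\ell e^s).\tag{10}$$
By (9), $\bar k_{ij}(t):=\frac{\varpi}{1+\varpi t}\sum_{s<t}k_{ij}(t,s)$ equals $(e_i^t,\xi_{ij})$. Therefore
$$k_{ij}(t,t)-\bar k_{ij}(t)=(e_i^{t+1}-e_i^t,\;z_{ij}^t-y_i^t)=O(\sqrt{b(t)}),\tag{11}$$
with a constant independent of $\Lambda$.

Summing over arcs gives $d=O(\sqrt b+\sqrt{\varpi\Delta})$, hence $\Delta^4=O(b+\varpi\Delta)$. While $\Delta^3$ exceeds a suitable multiple of $\varpi$, the quantity $\Delta^{-3}$ thus grows by at least a constant per period. So $\Delta(t)=O(t^{-1/3})$. On a dyadic block, $\sum_{t\le s<2t}\sqrt{b(s)}\le\sqrt{t\Delta(t)}$. Hence
$$\sum_{s<t}d(s)=O(t^{1/3}).\tag{12}$$

### Step 2: Kirchhoff's law

Fix $t$ and an arbitrary agent, labelled 1. Write
$$y_1^t=\sum_ip_ix_i+\sum_{s<t}a(s)\cdot\varepsilon^s,\qquad\sum_ip_i=1.$$
By independence, $|p-\pi|$, $|a|_t$ and the norm of each arc's error term are $O(\sqrt{\Delta(t)})$. Substituting $\varepsilon_{ij}^s=z_{ij}^s-y_j^s$ gives
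$$y_1^t=\sum_i\Big\{p_ix_i+\sum_{s<t}\sum_{j\in N_i}\big(a_{ij}(s)z_{ij}^s-a_{ji}(s)y_i^s\big)\Big\}.$$
The $i$th brace is a linear form in $i$'s observations. The map $(x,\varepsilon)\mapsto(x,z)$ is triangular and invertible, so the observations of all agents are linearly independent. Hence the first brace equals $y_1^t$ and the others vanish identically.

Replacing every $x_i$ by $X_i$ turns every $y_i^s$ into $e_i^s$. We obtain, in $L^2$,
$$\sum_{s<t}\sum_{j\in N_i}\big(a_{ji}(s)e_i^s-a_{ij}(s)e_j^s\big)=J_i+O(\sqrt{\Delta(t)}).\tag{13}$$

We draw three consequences. First, project (13) on $\mathcal X$. By (8) and (12), $\|J_i\|=O(t^{1/6}\sqrt{\Delta(t)})$. So
$$\Delta(t)\asymp t^{-1/3},\qquad\rho_t:=[\Delta,\Delta]_t\asymp t^{1/3}.$$

Second, let $\mathrm{div}_i(r)=\sum_{s\le r}\sum_j(a_{ij}(s)-a_{ji}(s))$. For any agent $l$, replacing $e_i^s$ and $e_j^s$ by $e_l^s$ changes the left side of (13) by $O(1)$, by (12). The resulting variable thus has norm $O(1)$. Expand it in the orthogonal family formed by $e_l^t$ and the increments of $e_l$, and average over $l$:
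$$\sum_{r<t}\mathrm{div}_i(r)^2\,b(r)=O(1).\tag{14}$$

Third, take the covariance of (13) with $V_i$ and sum over $i$:
$$\sum_{s<t}\sum_{ij}a_{ij}(s)\,(V_j-V_i,e_j^s)=\langle J,V\rangle+O\big(\sqrt{\Delta(t)}\max_i\|V_i\|\big).\tag{15}$$

### Step 3: approximate identities

We aim to show that $k(r,s)$ is close to $\Delta(r)\Delta(s)C$. Let $S(r,s)$ be their difference for $r\ne s$, and $S(r,r)=0$. The array $k^\circ(r,s)=\Delta(r)\Delta(s)C+S(r,s)$ equals $k$ off the diagonal. Define
$$S^t=(S(t,s))_{s<t},\qquad Q_t=\sum_{r<t}|S^r|^2,\qquad\eta^t=e^t-\Delta(t)u,$$
$$P_t=[\Delta,\eta]_t,\qquad Y_t=2\mathcal E(P_t)+2Q_t .$$
Here $\eta^t$ and $P_t$ are profiles, and $\langle J,\eta^t\rangle=0$. By (4) and (10),
$$C\cdot S(r,s)=\mathcal E(\eta^r,\eta^s)\qquad(r\ne s).\tag{16}$$
By (9), $|k^t|$ and $|S^t|$ are $O(t^{-1/6})$. Also $\mathcal E(\eta^t)=O(d(t))$, so $Y_t=O(t^{2/3})$.

We measure approximation errors by $\beta_t=t^{1/6}\sqrt{d(t)}$. Step 1 and Cauchy–Schwarz on dyadic blocks give
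$$t^{-1/6}=O(\beta_t),\quad\beta_t=O(1),\quad\sum_{t\ge t_0}\frac{\beta_t}t=O(t_0^{-1/6}),\quad\sum_{t\le T}t^{-1/3}\beta_t=O(T^{1/2}).\tag{17}$$

**Lemma B1.** *Let $f_{ij}(s)=(u_j-u_i,e_j^s)$. Then $|f|_t=O(t^{1/6})$, and*
$$[k^t,k^t]_t=\Delta(t)+O(t^{-1/3}\beta_t),\qquad[k^t,f]_t=1+O(\beta_t).\tag{18}$$
*Moreover, for $r<t$,*
$$[k^t,k^\circ(r,\cdot)]_t=\Delta(r)+\mathrm{err}(r),\qquad|\mathrm{err}|_t=O\big(t^{1/6}\beta_t+\varpi t\,|S^t|\sqrt{Q_t}\big).\tag{19}$$

*Proof.* Let $q_{ij}(s)=(e_1^t,\varepsilon_{ij}^s)$. Then $a_{ij}=\Sigma_t^{-1}q_{ij}$, and (9) gives $|q-k^t|_t=O(\sqrt{d(t)})$.

By (8), $\Delta_1(t)=[q,q]_t+O(d(t))$. Also $|\Delta_1-\Delta|=O(\sqrt{\Delta d})=O(t^{-1/3}\beta_t)$. This proves the first part of (18). The bound on $f$ follows from (8) and (12). The second part of (18) is then (15) with $V=u$.

For (19), take $V_i=e_i^r-e_1^r$. By the definition of $k$,
$$(V_j-V_i,e_j^s)=k_{ij}(r,s)-\mathbf 1_{s\le r}\big(\Delta_i(r)-\Delta_j(r)\big).$$
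So (15) becomes
$$[q,k(r,\cdot)]_t=\Delta(r)+\sum_i\mathrm{div}_i(r)\big(\Delta_i(r)-\Delta_1(r)\big)+O\big(\sqrt{\Delta(t)d(r)}\big).$$
We bound each error in Euclidean norm over $r<t$. The last term contributes $O(1)$. Replacing $k$ by $k^\circ$ contributes $O(|a|_t)=O(1)$. Replacing $q$ by $k^t$ then contributes $O(t^{1/3}\sqrt{d(t)})$. All three are $O(t^{1/6}\beta_t)$.

For the middle term, subtract (11) for $ji$ from (11) for $ij$. Since $C$ is symmetric and the network is connected,
$$|\Delta_i(r)-\Delta_1(r)|=O\big(\sqrt{b(r)}+\varpi\sqrt r\,|S^r|\big).$$
The part $\sqrt{b(r)}$ contributes $O(1)$, by (14). For the other part, the symmetry of $C$ gives $|a_{ij}-a_{ji}|_t\le|q_{ij}-q_{ji}|_t=O(|S^t|+\sqrt{d(t)})$. Hence $|\mathrm{div}_i(r)|=O(\sqrt t\,(|S^t|+\sqrt{d(t)}))$, and the contribution is $O(\varpi t(|S^t|+\sqrt{d(t)})\sqrt{Q_t})$. This is within the stated bound. ∎

Expanding the first part of (18) and using (16),
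$$\Delta(t)-\kappa\rho_t\Delta(t)^2=2\Delta(t)\,\mathcal E(\eta^t,P_t)+[S^t,S^t]_t+O(t^{-1/3}\beta_t).\tag{20}$$

### Step 4: the distance to a product

On arc-valued arrays indexed by two dates $r,s<t$, use the norm $\|\cdot\|_\otimes$ with matrix $\Sigma_t^{-1}\otimes\Sigma_t^{-1}$. Set
$$G_t=\big\|k^\circ-\Delta\otimes k^t/\Delta(t)\big\|_\otimes^2,\qquad g_t=G_t/\rho_t^2=O(1).$$

**Lemma B2.**
$$G_t+\frac{\rho_t}{\Delta(t)}-\kappa\rho_t^2\le Y_t+O\big(t^{2/3}\beta_t+\varpi t^{3/2}|S^t|\sqrt{Q_t}\big),\tag{21}$$
$$Y_t/\rho_t^2=O(\sqrt{g_t}+\beta_t).\tag{22}$$

*Proof.* Let $\Pi_1,\Pi_2$ be the orthogonal projections on the sequence $\Delta$ in the first and second date. Write $\Pi_1\Pi_2k^\circ=(\Delta\otimes\Delta)H$ and $H=C+B$. The array $k^\circ$ is invariant under swapping the dates and reversing the arcs. So $H$ is symmetric, and it is bounded.

Let $p=P_t/\rho_t$ and $U=u+p=[\Delta,e]_t/\rho_t$. Their differences are bounded. By (10), with (12) controlling the diagonal, and then by (4),
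$$H_\ell=\tfrac12\|D_\ell U\|^2+O(\beta_t),\qquad C\cdot B=\mathcal E(p)+O(\beta_t).\tag{23}$$
Therefore
$$\|k^\circ\|_\otimes^2=\kappa\rho_t^2+2\rho_t^2\,C\cdot B+\|S\|_\otimes^2\le\kappa\rho_t^2+Y_t+O(t^{2/3}\beta_t).$$
Expand the square in $G_t$. By (19) the cross term is $-2(\rho_t+[\Delta,\mathrm{err}]_t)/\Delta(t)$. By (18) the last term is $\rho_t/\Delta(t)+O(t^{2/3}\beta_t)$. This proves (21).

Next, $\|k^\circ-\Pi_1k^\circ\|_\otimes\le\sqrt{G_t}$. By the invariance of $k^\circ$, the same holds for $\Pi_2$. So $\|k^\circ-(\Delta\otimes\Delta)H\|_\otimes\le2\sqrt{G_t}$. With (7) this gives
$$Q_t/\rho_t^2=O(|B|^2+g_t),\qquad|k^t-\Delta(t)\Delta(\cdot)H|_t=O(t^{-1/6}\sqrt{g_t}).$$
Insert the second estimate in both parts of (18). Up to $O(\sqrt{g_t}+\beta_t)$,
$$2\sum_\ell H_\ell^2=\frac1{\rho_t\Delta(t)}=\sum_\ell H_\ell\,(D_\ell u,D_\ell U).$$
By (23), $(D_\ell u,D_\ell U)=C_\ell+H_\ell-\frac12\|D_\ell p\|^2+O(\beta_t)$ and $H_\ell\ge-O(\beta_t)$. Hence $H\cdot B\le O(\sqrt{g_t}+\beta_t)$.

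But $H\cdot B=|B|^2+\mathcal E(p)+O(\beta_t)$. So $|B|^2$ and $\mathcal E(p)$ are both $O(\sqrt{g_t}+\beta_t)$, which proves (22). ∎

### Step 5: a potential

Let $T\to\infty$ be twice the date in Result 2, and choose $\Lambda>0$ with $2\varpi T\le\Lambda$ throughout. By (5), $\psi_0=\frac12\inf_{(0,\Lambda]}\psi$ lies in $(0,\frac12]$. Let $T'$ be the first date at which $\tilde\Delta(t)<\psi_0\Delta(t)$, or $T$ if that comes earlier. Since $\bar\Delta_t/\Delta(t)=O(\varpi t)$, the ratio $T'/T$ is bounded away from zero.

**Lemma B3.** $\max_{t\le T'}Y_t=o(T^{2/3})$.

*Proof.* For $1\le t<T'$, let $\mu_t=\alpha_t\tilde\Delta(t)/\Delta(t)$. Then $\mu_t\in[\psi_0/2,1]$ and $1-\mu_t=O(\varpi t)$. For $t\le T'$ define
$$Z_t=\mathcal E(P_t)+\sum_{1\le s<t}\frac{\mu_s|S^s|^2}{(1+\varpi s)^2},\qquad Z_t^*=\max_{s\le t}Z_s,\qquad\zeta_t=Z_t/\rho_t^2 .$$
Then $2Z_t\le Y_t\le2Z_t(1+O(\varpi t))$, and $Z^*_t/\rho_t^2=O(1)$.

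Multiply (21) by $\Delta(t)^2/\rho_t\asymp1/t$ and use (20). Among the resulting errors, bound $O(\varpi\sqrt t\,|S^t|\sqrt{Q_t})$ by $\varpi t|S^t|^2/(1+\varpi t)^2+O(\varpi Q_t)$. With the lower bound in (7), we get
$$2\Delta(t)\,\mathcal E(\eta^t,P_t)+\frac{|S^t|^2}{(1+\varpi t)^2}\le\frac{\Delta(t)^2}{\rho_t}(Y_t-G_t)+O(\varpi Q_t+t^{-1/3}\beta_t).\tag{24}$$

By (7), $P_{t+1}-P_t=\alpha_t\tilde\Delta(t)(\eta^t-\bar\eta_t)$, so we need to bound $\bar\eta_t$. The sequence $w_t=(1+\varpi t)\tilde\Delta(t)$ is positive before $T'$. It is nonincreasing, because $w_{t+1}-w_t=-(1+\varpi(t+1))b(t)$. Also $P_0=\bar\eta_0=0$ and
$$\bar\eta_{t+1}-\bar\eta_t=\varpi(P_{t+1}-P_t)/w_t .$$
Summation by parts gives $\mathcal E(\bar\eta_t)^{1/2}\le2\varpi\sqrt{Z_t^*}/w_t$. Hence $\tilde\Delta(t)\,|\mathcal E(\bar\eta_t,P_t)|\le2\varpi Z_t^*$.

We also have $\mathcal E(P_{t+1}-P_t)=O(t^{-2/3})=O(t^{-1/3}\beta_t)$. Multiplying (24) by $\mu_t$ therefore gives, for some $c_0>0$,
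$$Z_{t+1}\le\Big(1+\frac{2\Delta(t)^2}{\rho_t}\Big)Z_t-\frac{c_0G_t}t+O(\varpi Z_t^*+t^{-1/3}\beta_t).$$
By (7), $\rho_t$ is nondecreasing and $\rho_{t+1}^2\ge\rho_t^2(1+2\Delta(t)^2/\rho_t-O(\varpi))$. By (22), $\zeta_t^2=O(g_t+\beta_t)$. So for some $c_1>0$,
$$\zeta_{t+1}\le\zeta_t-\frac{c_1\zeta_t^2}t+O\Big(\frac{\varpi Z_t^*}{\rho_t^2}+\frac{\beta_t}t\Big).\tag{25}$$

Let $t_0=\lceil T^{1/4}\rceil$ and $t_1=\lceil T^{1/2}\rceil$. Between these dates the error terms in (25) sum to $o(1)$, by (17), while $\sum1/t$ diverges. So the minimum of $\zeta_t$ over this range tends to zero, and then so does $\zeta_{t_1}$.

For $t_1\le t\le T'$ we have $Z_t^*/\rho_t^2\le\max_{t_1\le s\le t}\zeta_s+O((t_1/t)^{2/3})$. Moreover $\varpi\sum_{t\le T}(t_1/t)^{2/3}=o(1)$. Since $\varpi T$ is bounded, Gronwall's inequality applied to (25) gives $\max_{t_1\le t\le T'}\zeta_t\to0$. For $t<t_1$, $Y_t=O(T^{1/3})$. ∎

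### Step 6: the path of losses

It suffices to prove Result 2 along a further subsequence of any subsequence. So assume $\varpi T\to\lambda$ and $T'/T\to s'\in(0,1]$. By Helly's theorem, assume also that $T^{1/3}\Delta(\lceil sT\rceil)$ converges on $(0,2)$ to a monotone function $\mathsf D(s)\asymp s^{-1/3}$. By dominated convergence,
$$T^{-1/3}\rho_{\lceil sT\rceil}\to\rho(s)=\int_0^s\mathsf D^2-\frac{\lambda}{1+\lambda s}\Big(\int_0^s\mathsf D\Big)^2 .$$
By Lemma B3, (12) and (17), the absolute values of the right side of (20), summed over $t<T'$, are $o(T^{2/3})$. So $\kappa\rho\,\mathsf D=1$ almost everywhere on $(0,s')$, and then everywhere there by monotonicity. By Proposition 3, or by direct integration if $\lambda=0$, $\mathsf D$ coincides on $(0,s')$ with
$$\mathsf D^\circ(s)=(\lambda/\kappa)^{1/3}h(\lambda s)\ \ \text{if }\lambda>0,\qquad\mathsf D^\circ(s)=(3\kappa s)^{-1/3}\ \ \text{if }\lambda=0 .$$

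We claim that $T'=T$ eventually. By (12), some $t'\in[T',T'+T^{5/6}]$ has $d(t')=O(T^{-1/2})$, so $\beta_{t'}\to0$. Between $T'$ and $t'$, $Q$ changes by $O(T^{1/2})$. By (7) and (12), $\mathcal E(P)^{1/2}$ changes by $O(T^{1/4})$. Thus $Y_{t'}=o(T^{2/3})$, and (21) gives
$$\Delta(T')\ge\Delta(t')\ge\frac{1-o(1)}{\kappa\rho_{t'}}=(1-o(1))\,T^{-1/3}\mathsf D^\circ(s').$$
Since $T^{1/3}\bar\Delta_{T'}\to\frac{\lambda}{1+\lambda s'}\int_0^{s'}\mathsf D^\circ$, it follows that
$$\liminf\tilde\Delta(T')/\Delta(T')\ge\psi(\lambda s')\ge2\psi_0,$$
where $\psi(0)=1$. This proves the claim.

Hence $\Delta(t)\sim\Delta_t^*$ and $\kappa\rho_t\Delta(t)\to1$, uniformly for $t/T$ in compact subsets of $(0,1)$. Each $\Delta_i$ is monotone, and $\sum_{t\le T}|\Delta_i(t)-\Delta(t)|=O(T^{1/2})$ by (17). So $\Delta_i$ has the same rescaled limit. This proves (i).

### Step 7: the opinions

Define $\hat\xi_{ij}^s=\sqrt{\varpi_s/\rho_s}\,[\Delta,\varepsilon_{ij}]_s$, which has the required distribution. From now on $t=T/2$.

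*Part (ii).* The process $\Xi_s=\sum_{ij}C_{ij}[\Delta,\varepsilon_{ij}]_s$ has variance $\kappa\rho_s$ and, by (7), orthogonal increments. By Proposition 2 and Step 6, in $L^2$,
$$\hat y_1^t-y^*=(1+o(1))\Delta(t)\,\Xi_t+O(\Delta(t)).$$
By (9) and (16),
$$(e_1^s,\Xi_s)=\kappa\rho_s\Delta(s)+\mathcal E(\eta^s,P_s)+O(\beta_s).$$
Fix a small $\epsilon>0$. By (12), some $s\in[(1-\epsilon)t,t]$ has $d(s)=O(t^{-2/3}/\epsilon)$. At that date the right side tends to one, by Lemma B3. So $\|e_1^s-\Delta(s)\Xi_s\|^2=o(t^{-1/3})$.

By Step 6 and the orthogonality of increments, moving from $s$ to $t$ changes each of $e_1$ and $\Delta\Xi$ by a variable of variance $O(\epsilon t^{-1/3})$, for large $t$. Let $\epsilon\to0$. Agent 1 was arbitrary, so (ii) follows.

*Part (iii).* By Proposition 2 and Step 6, $\chi^s=\eta_i^s-\eta_j^s+o(t^{-1/3})$ in $L^2$, uniformly on $[t/2,t]$. Since $C>0$, it suffices to prove the two bounds for $\mathcal E(E[\eta^s\mid x])$ and $\mathcal E(\eta^s)$.

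By (16), the Gram matrix $(\mathcal E(\eta^r,\eta^s))_{r,s<T}$ has squared Frobenius norm $O(Q_T+\sum_{s<T}d(s)^2)=o(T^{2/3})$. It dominates the Gram matrix of the profiles $E[\eta^s\mid x]$, whose rank is at most $n^2$. The latter thus has trace $o(T^{1/3})$. Dividing by the number of dates gives the first bound.

For the second, use (4), (10), (11) and $\bar\Delta_s\le\Delta(s)$:
$$\mathcal E(\eta^s)=C\cdot k(s,s)-\kappa\Delta(s)^2\le K_0\sqrt{b(s)}+O(\varpi\sqrt s\,|S^s|),$$
with $K_0$ independent of $\Lambda$. The last term averages to $O(\varpi\sqrt{Q_T})=o(T^{-2/3})$. By Cauchy–Schwarz, the average of $\sqrt{b(s)}$ is at most
$$(2+o(1))\,T^{-2/3}\sqrt{\mathsf D^\circ(1/4)-\mathsf D^\circ(1/2)}.$$
Now $-(\mathsf D^\circ)'(s)=\kappa\,\mathsf D^\circ(s)^4\psi(\lambda s)^2$. By Proposition 3, $\mathsf D^\circ(1/4)/\mathsf D^\circ(1/2)$ is bounded by a universal constant. So by (5), the square root is at most $K_1\mathsf D^\circ(1/2)^2/(1+\lambda)$, with $K_1$ independent of $\Lambda$. This gives the second bound. ∎
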